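\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{Argmin}

\begin{document}

\title[A short proof of Bootstrap consistency for Lasso in GLM]
{A Short Proof of Bootstrap Consistency for Lasso in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{GLM, Lasso, Perturbation Bootstrap, Pearson's Residual Bootstrap, proximal map.}

\begin{abstract}
In a generalized linear model, the limit law of the Lasso estimator depends on
unknown signs and is hard to use for inference. Choudhury and Das (2024) showed
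that two Bootstrap methods, centered at a thresholded Lasso estimator,
approximate its distribution almost surely. We give a short proof of their
result under their assumptions. The optimality condition shows that the rescaled
estimator and its Bootstrap versions are values of one Lipschitz map at slightly
perturbed scores. This gives the limit law, the almost sure rate needed for
thresholding, and the validity of both methods. No argmin theorem or weak
convergence of processes is used, and the only limit theorems quoted are those
of Kolmogorov and Lyapunov. The argument also gives a corrected form of their
theorem on the Bootstrap without thresholding.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The generalized linear model (GLM) of \citet{NW} treats linear, logistic,
Poisson and gamma regression in one framework. The responses $y_1,y_2,\dots$ are
independent, and $y_i$ has density $\exp\{y\theta_i-b(\theta_i)\}c(y)$ with
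respect to a fixed measure. A link function $g$ ties the mean $b'(\theta_i)$ to
a non-random covariate $x_i\in\R^p$, so that $\theta_i=h(x_i^\top\beta)$ with
$h=(g\circ b')^{-1}$. The dimension $p$ is fixed. We write $\beta$ for the true
parameter and $t$ for a generic one. Observation $i$ has log-likelihood
\[
\ell_i(t)=y_ih(x_i^\top t)-b\big(h(x_i^\top t)\big),
\]
and the Lasso estimator \citep{Tib} with penalty $\lambda_n>0$ is
\begin{equation}\label{eq:lasso}
\hat\beta_n\in\argmin_{t\in\R^p}\Big\{-\sum_{i=1}^n\ell_i(t)+\lambda_n\|t\|_1\Big\}.
\end{equation}

\citet{CD}, cited below as CD, approximate the law of
$T_n=n^{1/2}(\hat\beta_n-\beta)$ in two ways. One is a Perturbation Bootstrap
(PB), in the line of \citet{JYW}. The other is a Pearson's Residual Bootstrap
(PRB), in the line of \citet{MZ}. Their main result is that both are almost
surely consistent when centered at a thresholded version of $\hat\beta_n$. In
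this paper we reprove that result in full (Theorems \ref{thm:pb} and
\ref{thm:prb}), together with the limit theorem for $T_n$ on which it rests
(Theorem \ref{thm:limit}). The methods and these statements are due to CD.

The difficulty is that minimizers must be controlled in two senses. The limit
laws need convergence in distribution at the scale $n^{-1/2}$, while
thresholding needs an almost sure bound at the scale $n^{-1/2}\log n$. The proof
in CD, which is the only earlier one we know, has fourteen lemmas and treats the
two separately. For the first it uses stochastic equicontinuity, weak
convergence in a function space and Dudley's representation theorem. For the
second it builds an almost sure argmin lemma from the uniform convergence of
convex functions. Four further lemmas handle estimated Hessians and variances by
Taylor expansions and the Fuk--Nagaev inequality. Quoting a convex argmin
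theorem \citep{Geyer,Kato} would move the first part into a citation, but would
leave the other two.

We do not take limits of objective functions. The limit law of $T_n$ is the
image of a Gaussian law under a Lipschitz map $\Psi_0$, and the optimality
condition for \eqref{eq:lasso} can be rewritten as the identity
\begin{equation}\label{eq:idea}
T_n=\Psi_0(W_n+\delta_n),\qquad \|\delta_n\|=o(1+\|W_n\|)\quad\text{almost surely},
\end{equation}
where $W_n$ is the normalized score. The error is relative to $\|W_n\|$, so
\eqref{eq:idea} serves both scales. The central limit theorem for $W_n$ gives
the limit law, and Kolmogorov's bound $\|W_n\|=o(\log n)$ gives the almost sure
rate. The lemma behind \eqref{eq:idea} is deterministic and applies unchanged to
PB and PRB. Finally, every Hessian and variance in the problem is built from
averages of quadratic polynomials in $y_i$ with continuous coefficients, so one
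strong law covers them all.

We now review the earlier work on which this draws. For linear regression, the
limit law is due to \citet{KF}. \citet{CL10,CL11} showed that the Residual
Bootstrap has a random limit and introduced thresholding as the remedy; see
\citet{Cam} and \citet{DL} for other schemes. Limit laws for more general losses
appear in \citet{RWY} and \citet{HWB}. \citet{CD26} use optimality conditions
for the Lasso in high-dimensional GLM, but with $n^{-1/2}\lambda_n\to\infty$ and
with conclusions in probability.

The devices in our proof are also known. The map $\Psi_0$ is a proximal map in
the metric of the limiting Hessian, and its Lipschitz property goes back to
\citet{Mor}. \citet{QT} describe limit laws of penalized estimators through such
maps, and \citet{Li} bases a Bootstrap on them. Moving a Taylor remainder into
the argument of a Lipschitz solution map is an idea of \citet{Rob}; see
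\citet{KR} for this point of view in statistics. Our localization by convexity
is as in \citet{HP}. The closest relatives of \eqref{eq:idea} are the first
order expansions of \citet{BK} and, without a penalty, the deterministic
inequalities of \citet{Kuc}. Our contribution is a pathwise form of such an
expansion, with a moving center, from which all the theorems follow.

Section \ref{sec:cond} lists the assumptions and Section \ref{sec:limit} states
the limit law. Section \ref{sec:boot} defines the two methods, and Sections
\ref{sec:pb} and \ref{sec:prb} state the results on them. Appendix
\ref{app:lemmas} proves four lemmas, and Appendix \ref{app:main} deduces the
theorems.

\section{Regularity Conditions}\label{sec:cond}

As in CD, the model presupposes that $h$ is defined on $\R$ and takes values in
an open set of canonical parameters. On that set $b$ is smooth, and $b''>0$
because $b'$ is invertible and so the family is non-degenerate. Put
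$m=b'\circ h=g^{-1}$ and $v=b''\circ h$. Define the Pearson residual and the
weighted covariate by
\[
e_i(t)=\frac{y_i-m(x_i^\top t)}{v(x_i^\top t)^{1/2}},\qquad
d_i(t)=v(x_i^\top t)^{1/2}\,h'(x_i^\top t)\,x_i .
\]
The score $s_i=\nabla\ell_i$ and the negative Hessian $H_i=-\nabla^2\ell_i$ are
\[
s_i(t)=e_i(t)d_i(t),\qquad
H_i(t)=d_i(t)d_i(t)^\top-\{y_i-m(x_i^\top t)\}\,h''(x_i^\top t)\,x_ix_i^\top .
\]
Since $y_i$ has mean $m(x_i^\top\beta)$ and variance $v(x_i^\top\beta)$, at
$t=\beta$ we have
\begin{equation}\label{eq:means}
\E e_i=0,\qquad \E e_i^2=1,\qquad \E s_i=0,\qquad
\E H_i=\E s_is_i^\top=d_id_i^\top .
\end{equation}
Let $W_n=n^{-1/2}\sum_{i=1}^n s_i(\beta)$. We write $\|\cdot\|$ for the
Euclidean norm and for the operator norm. The conditions of CD are the
following.
\begin{enumerate}[label=(C.\arabic*)]
\item Either $h(u)=u$ and $b(u)=u^2/2$, or all $y_i$ are non-negative and both
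$-h$ and $b\circ h$ are convex.
\item $n^{-1}\sum_{i=1}^n\E H_i(\beta)\to L$, where $L$ is positive definite.
\item $g^{-1}\in C^2$ and $h\in C^3$.
\item $\sup_i\|x_i\|<\infty$.
\item $\sum_{i=1}^n\E|y_i|^6=O(n)$.
\item $n^{-1/2}\lambda_n\to\lambda_0\in[0,\infty)$.
\end{enumerate}
Let $\kappa>0$ be the smallest eigenvalue of $L$. Condition (C.1) makes each
$-\ell_i$ convex. By (C.4) and continuity, there is a constant $C$ such that for
all $i$,
\begin{equation}\label{eq:bounds}
\|d_i(t)\|\le C,\qquad |e_i(t)|^3+\|s_i(t)\|^3\le C(1+|y_i|^3)
\qquad\text{whenever }\|t-\beta\|\le1 .
\end{equation}

\begin{remark}
From (C.1) and (C.3) the proofs use only that $-\ell_i$ is convex and that
$h\in C^2$. They therefore also cover probit regression. There $-\ell_i$ is
convex, although (C.1) fails because $h$ is odd and non-linear, hence not
concave. We do not treat the variants for random or unbounded designs that CD
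mention in remarks without proof.
\end{remark}

\section{Asymptotic distribution of the Lasso estimator}\label{sec:limit}

Let $\rho$ be the Prokhorov metric, which metrizes weak convergence on $\R^p$.
Thus $\rho(\mu,\nu)$ is the infimum of all $\epsilon>0$ such that
$\mu(B)\le\nu(B^\epsilon)+\epsilon$ and $\nu(B)\le\mu(B^\epsilon)+\epsilon$ for
every Borel set $B$ with $\epsilon$-neighborhood $B^\epsilon$. Let
$\A=\{j:\beta_j\ne0\}$. For $\tau,w\in\R^p$ define
\begin{align*}
J_\tau(u)&=\sum_{j\in\A}\sgn(\beta_j)u_j+\sum_{j\notin\A}\big(|\tau_j+u_j|-|\tau_j|\big),\\
\Psi_\tau(w)&=\argmin_{u\in\R^p}\Big\{\tfrac12u^\top Lu-w^\top u+\lambda_0J_\tau(u)\Big\}.
\end{align*}
The function $J_\tau$ is convex and $\sqrt p$-Lipschitz, with $J_\tau(0)=0$. The
minimizer exists and is unique by strong convexity. The vector $\tau$ will be
the rescaled error of the point at which an estimator is centered.

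Let $G_\infty(\tau,\cdot)$ be the law of $\Psi_\tau(Z)$ for $Z\sim N(0,L)$, and
put $F_\infty=G_\infty(0,\cdot)$. From the definition of $J_\tau$,
\begin{equation}\label{eq:zero}
G_\infty(\tau,\cdot)=F_\infty\qquad\text{if }\tau_j=0\text{ for all }j\notin\A .
\end{equation}
Let $F_n$ be the law of $T_n$.

\begin{theorem}\label{thm:limit}
If (C.1)--(C.6) hold, then $\rho(F_n,F_\infty)\to0$. Moreover
$\|T_n\|=o(\log n)$ almost surely.
\end{theorem}

\section{Description of the Bootstrap methods}\label{sec:boot}

Each method uses a penalty $\lambda_n^*>0$ and a center $\check\beta_n$ computed
from the data. Each has the form
\begin{equation}\label{eq:boot}
\hat\beta_n^*\in\argmin_{t\in\R^p}\big\{f_n^*(t)+\lambda_n^*\|t\|_1\big\}
\end{equation}
for a random convex function $f_n^*$. We write $\check F_n^{(PB)}$ or
$\check F_n^{(PRB)}$ for the conditional law of
$n^{1/2}(\hat\beta_n^*-\check\beta_n)$ given $(y_i)_{i\ge1}$.

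For finite $n$, the problems \eqref{eq:lasso} and \eqref{eq:boot} may have
several solutions or none. In that case the estimator may be defined in any
measurable way. The results hold for every such choice.

\subsection{Perturbation Bootstrap Method}
Let $G_1^*,G_2^*,\dots$ be i.i.d.\ non-negative weights, independent of the
data, with mean $\mu_{G^*}>0$, variance $\mu_{G^*}^2$ and a finite third moment.
Then $\xi_i=G_i^*/\mu_{G^*}$ has mean and variance $1$. The PB uses
\begin{equation}\label{eq:pb}
f_n^*(t)=-\sum_{i=1}^n\xi_i\ell_i(t)+t^\top\sum_{i=1}^n s_i(\check\beta_n).
\end{equation}
The linear term is the one written $n^{1/2}t^\top\E_*(W_n^*)$ in CD. We use one
infinite sequence of weights. Drawing new weights for each $n$ would give the
same conditional laws.

\subsection{Pearson's Residual Bootstrap Method}
Let $\bar e_n=n^{-1}\sum_{i=1}^ne_i(\check\beta_n)$. Draw $e_1^*,\dots,e_n^*$
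with replacement from the $n$ values $e_i(\check\beta_n)-\bar e_n$. The PRB uses
\begin{equation}\label{eq:prb}
f_n^*(t)=\frac12\sum_{i=1}^n\big\{e_i^*-d_i(\check\beta_n)^\top(t-\check\beta_n)\big\}^2 .
\end{equation}
The vectors $d_i(\check\beta_n)^\top$ are the rows of the matrix $\check G_n$ of
CD.

\section{Main Results on PB approximation}\label{sec:pb}

\subsection{Naive PB}
Write $\hat F_n^{(PB)}$ for $\check F_n^{(PB)}$ when the center is $\hat\beta_n$
itself.

\begin{theorem}\label{thm:naive}
If (C.1)--(C.6) hold and $n^{-1/2}\lambda_n^*\to\lambda_0$, then
\[
\rho\big(\hat F_n^{(PB)},G_\infty(T_n,\cdot)\big)\to0\quad\text{almost surely}.
\]
Consequently the random measure $\hat F_n^{(PB)}$ converges in distribution to
$G_\infty(T_\infty,\cdot)$, where $T_\infty\sim F_\infty$. The same holds for
PRB.
\end{theorem}

\begin{remark}
Theorem 5.1 of CD asserts almost sure convergence to $G_\infty(T_\infty,\cdot)$
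on the original probability space. This has to be read as convergence in
distribution, since no almost sure limit need exist. Take $p=1$, $x_i=1$,
$\beta=0$, $y_i\sim N(0,1)$ and $\lambda_n=\lambda_n^*=n^{1/2}$. Then
$T_n=\sgn(W_n)(|W_n|-1)_+$, which almost surely has upper limit $+\infty$ and
lower limit $-\infty$. Also $\Psi_\tau(w)\to w\mp1$ as $\tau\to\pm\infty$. By
Theorem \ref{thm:naive}, both $N(-1,1)$ and $N(1,1)$ are almost surely limit
points of $\hat F_n^{(PB)}$. The conclusion of CD that the naive method can fail
is unaffected.
\end{remark}

\subsection{Modified PB approximation}
By \eqref{eq:zero}, the center should vanish outside $\A$. Let $a_n>0$ satisfy
$a_n\to0$ and $n^{-1/2}(\log n)/a_n\to0$. Following \citet{CL11}, define
$\tilde\beta_n$ by
\[
\tilde\beta_{n,j}=\hat\beta_{n,j}\,\mathbf 1\big(|\hat\beta_{n,j}|>a_n\big),
\qquad j=1,\dots,p.
\]
Write $\tilde F_n^{(PB)}$ for $\check F_n^{(PB)}$ when the center is
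$\tilde\beta_n$.

\begin{theorem}\label{thm:pb}
If (C.1)--(C.6) hold and $n^{-1/2}\lambda_n^*\to\lambda_0$, then
\[
\mathbb P\Big\{\lim_{n\to\infty}\rho\big(\tilde F_n^{(PB)},F_n\big)=0\Big\}=1 .
\]
\end{theorem}

\section{Main Results on PRB approximation}\label{sec:prb}

Write $\tilde F_n^{(PRB)}$ for $\check F_n^{(PRB)}$ when the center is
$\tilde\beta_n$.

\begin{theorem}\label{thm:prb}
If (C.1)--(C.6) hold and $n^{-1/2}\lambda_n^*\to\lambda_0$, then
\[
\mathbb P\Big\{\lim_{n\to\infty}\rho\big(\tilde F_n^{(PRB)},F_n\big)=0\Big\}=1 .
\]
\end{theorem}

\appendix

\section{Proofs of Requisite Lemmas}\label{app:lemmas}

We use three textbook facts.
\begin{itemize}
\item \emph{Kolmogorov's strong law} \citep[Chapter IV, \S3]{Shi}. If the $X_i$
are independent, $0<r_n\uparrow\infty$ and $\sum_i\Var(X_i)/r_i^2<\infty$, then
$\sum_{i\le n}(X_i-\E X_i)=o(r_n)$ almost surely.
\item \emph{Lyapunov's theorem} \citep[Theorems 27.3 and 29.4]{Bil}. For each
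$n$, let $X_{n1},\dots,X_{nn}$ be independent centered random vectors. If
$n^{-1}\sum_i\Var(X_{ni})\to L$ and $\sum_i\E\|X_{ni}\|^3=O(n)$, then
$n^{-1/2}\sum_iX_{ni}\Rightarrow N(0,L)$.
\item \emph{The optimality condition} \citep[Theorem 23.8]{Roc}. Let
$\phi,J:\R^p\to\R$ be convex, with $\phi$ differentiable, and let $\gamma\ge0$.
Then $u$ minimizes $\phi+\gamma J$ if and only if $\nabla\phi(u)+\gamma z=0$ for
some subgradient $z\in\partial J(u)$.
\end{itemize}
The last fact gives in particular
\begin{equation}\label{eq:kkt}
u=\Psi_\tau(w)\iff w=Lu+\lambda_0z\ \text{ for some }z\in\partial J_\tau(u).
\end{equation}

\begin{lemma}\label{lem:lip}
For every $\tau$, the map $\Psi_\tau$ is $\kappa^{-1}$-Lipschitz.
\end{lemma}

\begin{proof}
Take $(w,u,z)$ and $(w',u',z')$ as in \eqref{eq:kkt}. Adding the two subgradient
inequalities gives $(z-z')^\top(u-u')\ge0$. Hence
\[
\kappa\|u-u'\|^2\le(w-w')^\top(u-u')\le\|w-w'\|\,\|u-u'\|.\qedhere
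\]
\end{proof}

The next lemma is the main step. It involves no randomness.

\begin{lemma}\label{lem:key}
Let $f_n:\R^p\to\R$ be convex $C^2$ functions such that
\begin{equation}\tag{H}\label{eq:H}
n^{-1}\nabla^2f_n(t_n)\to L\qquad\text{for every sequence }t_n\to\beta .
\end{equation}
Let $c_n\to\beta$ and $0\le\gamma_n\to\lambda_0$. Put
\[
\tau_n=n^{1/2}(c_n-\beta),\qquad w_n=-n^{-1/2}\nabla f_n(c_n).
\]
As $n\to\infty$ through the indices with $\|w_n\|\le\log n$, the function
$f_n+n^{1/2}\gamma_n\|\cdot\|_1$ eventually has a unique minimizer
$c_n+n^{-1/2}u_n$, and
\[
\|u_n-\Psi_{\tau_n}(w_n)\|=o(1+\|w_n\|).
\]
\end{lemma}

\begin{proof}
In the variable $u$ we minimize the convex function $V_n=\phi_n+\gamma_nP_n$,
where
\[
\phi_n(u)=f_n(c_n+n^{-1/2}u)-f_n(c_n),\qquad
P_n(u)=\|n^{1/2}c_n+u\|_1-\|n^{1/2}c_n\|_1 .
\]
Note that $V_n(0)=0$ and $\nabla\phi_n(0)=-w_n$. Let
$B_n=\{u:\|u\|\le n^{1/4}\}$. The sets $c_n+n^{-1/2}B_n$ shrink to $\beta$, so
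for large $n$ their points have the signs of $\beta$ in the coordinates $\A$.
Hence $P_n=J_{\tau_n}$ on $B_n$. Applying \eqref{eq:H} at points where the
following maximum is attained, we also get
\[
\epsilon_n:=\max_{u\in B_n}\|\nabla^2\phi_n(u)-L\|\to0 .
\]

Put $M_n=4(\|w_n\|+\gamma_n\sqrt p)/\kappa$. Take $n$ so large that also
$\epsilon_n\le\kappa/2$ and $M_n<n^{1/4}$. On $B_n$ the eigenvalues of
$\nabla^2\phi_n$ are at least $\kappa/2$. So $V_n$ is strictly convex there, and
\[
V_n(u)\ge\tfrac\kappa4\|u\|^2-(\|w_n\|+\gamma_n\sqrt p)\|u\|
=\tfrac\kappa4\|u\|\,(\|u\|-M_n),\qquad u\in B_n .
\]
Thus $V_n(u)>0=V_n(0)$ when $M_n<\|u\|\le n^{1/4}$. By convexity along rays from
$0$, the same holds outside $B_n$. Therefore $V_n$ has a unique minimizer $u_n$,
and $\|u_n\|\le M_n$.

Since $u_n$ is interior to $B_n$, it is a local, hence global, minimizer of the
convex function $\phi_n+\gamma_nJ_{\tau_n}$. So
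$\nabla\phi_n(u_n)+\gamma_nz_n=0$ for some $z_n\in\partial J_{\tau_n}(u_n)$, and
$\|z_n\|\le\sqrt p$. Using this same $z_n$ in \eqref{eq:kkt} gives the identity
$u_n=\Psi_{\tau_n}(w_n+\delta_n)$, where
\[
\delta_n=Lu_n+\lambda_0z_n-w_n
=\big\{Lu_n-\nabla\phi_n(u_n)+\nabla\phi_n(0)\big\}+(\lambda_0-\gamma_n)z_n .
\]
By the mean value inequality,
\[
\|\delta_n\|\le\epsilon_nM_n+\sqrt p\,|\lambda_0-\gamma_n|=o(1+\|w_n\|).
\]
Lemma \ref{lem:lip} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:law}
In Lemma \ref{lem:key}, let $c_n$ and $\gamma_n$ be non-random, and let the
$f_n$ be random and satisfy the hypotheses almost surely. Let $u_n$ be random
vectors such that $c_n+n^{-1/2}u_n$ is the minimizer whenever there is a unique
one. If $w_n\Rightarrow N(0,L)$, then the law $\mathcal L(u_n)$ satisfies
\[
\rho\big(\mathcal L(u_n),G_\infty(\tau_n,\cdot)\big)\to0 .
\]
\end{lemma}

\begin{proof}
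By Lemma \ref{lem:key},
\[
\mathbf 1(\|w_n\|\le\log n)\,\frac{\|u_n-\Psi_{\tau_n}(w_n)\|}{1+\|w_n\|}\to0
\quad\text{almost surely}.
\]
As $(w_n)$ is tight, $u_n-\Psi_{\tau_n}(w_n)\to0$ in probability. So the
Prokhorov distance between the laws of $u_n$ and $\Psi_{\tau_n}(w_n)$ tends to
$0$. With $K=\max(1,\kappa^{-1})$, Lemma \ref{lem:lip} gives
$(\Psi_\tau^{-1}B)^\epsilon\subseteq\Psi_\tau^{-1}(B^{K\epsilon})$ for all
$\tau$, $B$ and $\epsilon$. Hence
\[
\rho\big(\mathcal L(\Psi_{\tau_n}(w_n)),G_\infty(\tau_n,\cdot)\big)
\le K\rho\big(\mathcal L(w_n),N(0,L)\big)\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slln}
Under (C.2)--(C.5), the following hold on one event of probability one for the
joint sequence $(y_i,\xi_i)_{i\ge1}$.
\begin{enumerate}[label=(\alph*)]
\item $\|W_n\|=o(\log n)$ and $\sum_{i\le n}(1+|y_i|^3)=O(n)$.
\item For every sequence $t_n\to\beta$, the averages over $i\le n$ of
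\[
H_i,\qquad \xi_iH_i,\qquad s_is_i^\top,\qquad d_id_i^\top,\qquad e_i,\qquad e_i^2,
\]
evaluated at $t_n$, converge to $L$, $L$, $L$, $L$, $0$, $1$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
If the $X_i$ are independent and $\sum_{i\le n}\E X_i^2=O(n)$, then
\begin{equation}\label{eq:kol}
\sum_{i\le n}(X_i-\E X_i)=o(n^{1/2}\log n)\quad\text{almost surely}.
\end{equation}
This is Kolmogorov's strong law with $r_i=i^{1/2}\log(i+1)$, since the block
$2^k\le i<2^{k+1}$ contributes $O(k^{-2})$ to the series.

Every entry of $s_i(t)$, and of the six quantities in (b), has the form
$\zeta_iq(y_i,x_i,t)$. Here $\zeta_i$ is either $1$ or $\xi_i$, and $q$ is a
polynomial of degree at most two in $y$ whose coefficients are continuous in
$(x,t)$. By (C.4) and (C.5), \eqref{eq:kol} applies to
\[
X_i=\zeta_iq(y_i,x_i,\beta)\qquad\text{and to}\qquad X_i=\zeta_i(1+|y_i|^3).
\]
Work on the event where these finitely many instances of \eqref{eq:kol} hold.
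With \eqref{eq:means}, (C.2) and (C.5), they give (a), the case $t_n=\beta$ of
(b), and the bound $\sum_{i\le n}\zeta_i(1+|y_i|^3)=O(n)$.

The coefficients of $q$ are uniformly continuous on compact sets. So (C.4) gives
a non-random function $\omega$, with $\omega(t)\to0$ as $t\to\beta$, such that
\[
|q(y_i,x_i,t)-q(y_i,x_i,\beta)|\le\omega(t)(1+|y_i|^3)\qquad\text{for all }i .
\]
Replacing $\beta$ by $t_n$ therefore changes each average by
$O(\omega(t_n))=o(1)$.
\end{proof}

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:limit}}
Take $f_n=-\sum_{i\le n}\ell_i$, $c_n=\beta$ and $\gamma_n=n^{-1/2}\lambda_n$.
Then $\tau_n=0$, $w_n=W_n$ and $u_n=T_n$. The functions $f_n$ are convex by
(C.1), and \eqref{eq:H} holds almost surely by Lemma \ref{lem:slln}(b). By
\eqref{eq:means}, \eqref{eq:bounds}, (C.2) and (C.5), Lyapunov's theorem gives
$W_n\Rightarrow N(0,L)$. Lemma \ref{lem:law} yields $\rho(F_n,F_\infty)\to0$.

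Almost surely $\|W_n\|=o(\log n)$, so Lemma \ref{lem:key} applies to all large
$n$. With Lemma \ref{lem:lip} it gives
\[
\|T_n\|\le\|\Psi_0(0)\|+\kappa^{-1}\|W_n\|+o(1+\|W_n\|)=o(\log n).
\]
This proves the second assertion. \qed

\subsection{Proofs of Theorems \ref{thm:naive}, \ref{thm:pb} and \ref{thm:prb}}
We first show that for either method, and for any center with
$\check\beta_n\to\beta$ almost surely,
\begin{equation}\label{eq:general}
\rho\Big(\check F_n,\;G_\infty\big(n^{1/2}(\check\beta_n-\beta),\cdot\big)\Big)\to0
\quad\text{almost surely}.
\end{equation}
By Fubini's theorem, for almost every data sequence the event of Lemma
\ref{lem:slln} holds for almost every sequence of weights. Fix such a data
sequence for which also $c_n:=\check\beta_n\to\beta$. Only the Bootstrap
variables are now random. By Lemma \ref{lem:law}, applied to the convex
functions $f_n^*$ with $\gamma_n=n^{-1/2}\lambda_n^*$, it suffices to check
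\eqref{eq:H} and $w_n\Rightarrow N(0,L)$. The limits below come from Lemma
\ref{lem:slln}(b). The third moment bounds come from \eqref{eq:bounds} and Lemma
\ref{lem:slln}(a).

\medskip\noindent\emph{PB.} From \eqref{eq:pb},
\[
\nabla^2f_n^*(t)=\sum_{i\le n}\xi_iH_i(t),\qquad
w_n=n^{-1/2}\sum_{i\le n}(\xi_i-1)s_i(c_n).
\]
So \eqref{eq:H} holds almost surely. The summands of $w_n$ are independent and
centered, with
\[
\Var(w_n)=\frac1n\sum_{i\le n}s_i(c_n)s_i(c_n)^\top\to L,\qquad
\E|\xi_1-1|^3\sum_{i\le n}\|s_i(c_n)\|^3=O(n).
\]
Lyapunov's theorem gives $w_n\Rightarrow N(0,L)$.

\medskip\noindent\emph{PRB.} From \eqref{eq:prb},
\[
\nabla^2f_n^*(t)=\sum_{i\le n}d_i(c_n)d_i(c_n)^\top=:nD_n,\qquad
w_n=n^{-1/2}\sum_{i\le n}e_i^*d_i(c_n).
\]
Since $D_n\to L$, \eqref{eq:H} holds. The $e_i^*$ are i.i.d.\ and centered, with
\[
\Var(e_1^*)=\frac1n\sum_{i\le n}e_i(c_n)^2-\bar e_n^{\,2}\to1,\qquad
\E|e_1^*|^3\le\frac8n\sum_{i\le n}|e_i(c_n)|^3=O(1).
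\]
Thus $\Var(w_n)=\Var(e_1^*)D_n\to L$. The $d_i(c_n)$ are bounded, so Lyapunov's
theorem again gives $w_n\Rightarrow N(0,L)$. This proves \eqref{eq:general}.

\medskip\noindent\emph{The center $\hat\beta_n$.} By Theorem \ref{thm:limit},
$\hat\beta_n\to\beta$ almost surely. So \eqref{eq:general} gives the first
assertion of Theorem \ref{thm:naive}. Since $J_\tau(u)=J_0(\tau+u)-J_0(\tau)$,
we have $\Psi_\tau(w)=\Psi_0(w+L\tau)-\tau$. Hence
$\tau\mapsto G_\infty(\tau,\cdot)$ is continuous, and the second assertion
follows from $T_n\Rightarrow F_\infty$.

\medskip\noindent\emph{The center $\tilde\beta_n$.} By Theorem \ref{thm:limit},
almost surely
\[
\|\hat\beta_n-\beta\|=o(n^{-1/2}\log n)=o(a_n).
\]
So for all large $n$ we have $\tilde\beta_{n,j}=0=\beta_j$ for every
$j\notin\A$. Also $\tilde\beta_n\to\beta$, because
$\|\tilde\beta_n-\hat\beta_n\|\le\sqrt p\,a_n$. By \eqref{eq:general} and
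\eqref{eq:zero}, $\rho(\tilde F_n,F_\infty)\to0$ almost surely for both methods.
Since $\rho(F_n,F_\infty)\to0$, Theorems \ref{thm:pb} and \ref{thm:prb} follow
from the triangle inequality. \qed

\end{document}
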